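# Per-Episode Cost Guarantees With Near-Minimax Policy Regret Against All Action Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that operates in episodes may have to respect a cost budget in each of them, whatever the environment does. Naram, Durisi, Zecchin and Simeone achieved this with policy regret $O(n\sqrt{KT\ln K})$ against the $K$ constant actions, where $T$ is the horizon and $n$ is the maximum episode length. We keep their model and hard constraint, and compete with all $K^n$ action schedules. Let $J$ be the number of episodes, and let $m\le n$ be the number of recent actions on which rewards and costs depend. For equal episode lengths and a fixed budget level $D\le1/2$, when actions can be evaluated on the revealed states, the minimax policy regret is of order
$$n\min\{J,\ (m\ln K)^{1/3}J^{2/3},\ (nm)^{1/4}\sqrt{J\ln K}\},$$
up to the cube root of a logarithm that does not involve $J$. For short memory, this improves polynomially on exponential weights. With bandit feedback, a single policy improves the earlier bound and also has sublinear regret against all schedules whenever $J/\ln^2 n\to\infty$, for fixed $K$, $m$ and $D$.

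## I. Introduction

### A. Motivation

When a budget is renewed in every episode, the agent must decide where in the episode to spend it. A robot may want to accept risk only during one maneuver, and a transmitter may want to save its outages for one part of a frame.

The online conformal episodic agent (OCEA) of Naram et al. [1] competes with policies that repeat one action until the budget runs out. This benchmark does not reward good timing. We replace it by the best *schedule*, which prescribes a separate action for each position in the episode.

There are two difficulties. The number of schedules is exponential in the episode length. Moreover, one extra unit of cost can stop a schedule early and remove most of its reward.

### B. Related Work

*Policy regret with per-episode constraints.* Policy regret was studied in [2], and [1] combined it with hard episodic budgets. Standard tools give three immediate refinements of [1].

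- A minimax bandit algorithm [3] gives regret $n\sqrt{2KJ}$ against constant actions.
- The same algorithm gives $n\sqrt{2K^nJ}$ against schedules, which is vacuous until $J$ is exponential in $n$.
- With full information, exponential weights [4] gives $n\sqrt{T\ln K/2}$ against schedules, which is vacuous until $J$ is linear in $n$.

These are the best previous guarantees that we know for this problem.

*Knapsacks and adversarial dynamics.* With one overall budget, adversarial bandits with knapsacks do not admit sublinear regret [5]. It becomes possible against benchmarks that pace their spending [6] or follow a given spending plan [7]. There, the learner's own hard constraint concerns the whole horizon.

Our remaining budget can also be viewed as the state of a decision process with adversarial transitions. General methods for such processes run an expert algorithm over policies [8]. Under bandit feedback, their regret is unavoidably exponential in the episode length [9], [10]. We exploit the special structure of a budget.

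*Techniques.* Chaining experts through a one-sided comparison is due to Han et al. [11], in first-price auctions. Our version needs the comparison only in a cumulative sense, and uses product weights [12] centered at a baseline [13].

Indexing experts by their corrections comes from [14], and our bound on the number of corrections is of Winnow type [15]. The step that turns a fractional forecast into a random schedule is modeled on proper online learning [16]. We also use lazy sampling [17], partial coloring [18], and one random probe per group of episodes [19].

### C. Contributions

- We give a policy that meets every episode's budget surely and competes with all schedules (Theorem 1). For $m=1$ and fixed $K,D$, its regret is $\widetilde O(n\min\{J^{2/3},n^{1/4}\sqrt J\})$. For equal episode lengths, both the bound of [1] and exponential weights give order $n^{3/2}\sqrt J$.
- We prove a lower bound that matches in $n$, $J$, $K$ and $m$, up to the cube root of a logarithm (Theorem 2).
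- Under bandit feedback, we retain a bound below that of [1] against constant actions. The same policy has sublinear regret against schedules after a polylogarithmic, rather than exponential, number of episodes in $n$, for fixed $K,m,D$ (Theorem 3).

## II. Problem Formulation

### A. Setting

We use the model of [1]. There are $J$ episodes of known lengths $n_1,\dots,n_J$, with $T=\sum_jn_j$ and $n=\max_jn_j$. In round $k$ of episode $j$, the learner picks $A_{j,k}$ from a set $\mathcal A$ of $K\ge2$ actions, and then sees a state $X_{j,k}$. The states are arbitrary and fixed in advance.

Let $H_{j,k}$ collect the earlier actions and states of the same episode. The round yields a reward $r(A_{j,k},X_{j,k},H_{j,k})$ and a cost $c(A_{j,k},X_{j,k},H_{j,k})\in[0,1]$. A known action $A^\star$ always costs zero. We rescale rewards to $[0,1]$. For a reward range $\Delta r$, all regret bounds are multiplied by $\Delta r$.

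The problem has *memory* $m\in[n]$ if $r$ and $c$ depend on the actions only through those in the window
$$W_k=\{k-m+1,\dots,k\}\cap[n].$$
Dependence on the episode's states is unrestricted. Every instance of [1] has memory $n$.

We consider two kinds of feedback.

- With *state feedback*, the learner knows $r$ and $c$, so it can evaluate any action sequence on the states already revealed.
- With *bandit feedback*, it uses only the reward and cost that it incurs in each round. OCEA is of this kind.

### B. Design Criteria

Fix $D\in(0,1]$. For every state sequence, we require that with probability one
$$\sum_{k=1}^{n_j}c(A_{j,k},X_{j,k},H_{j,k})\le Dn_j\quad\text{for all }j.\tag{1}$$
The *budget rule* of [1] executes a proposed action if the remaining budget is at least one, and executes $A^\star$ otherwise. All our policies apply this rule, so they satisfy (1) for every realization of their randomness.

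A *schedule* is a sequence $\sigma\in\mathcal A^n$. Let $R_j(\sigma)$ be the reward in episode $j$ from proposing $\sigma_1,\dots,\sigma_{n_j}$ under the budget rule, evaluated along the resulting history. If $R$ is the learner's total reward, its policy regret is
$$\mathrm{Reg}^{\rm sch}=\max_{\sigma\in\mathcal A^n}\sum_{j=1}^JR_j(\sigma)-R .$$
Restricting the maximum to constant schedules gives $\mathrm{Reg}^{\rm con}\le\mathrm{Reg}^{\rm sch}$. Theorem 1 of [1] states that OCEA satisfies (1) and
$$\mathbb E[\mathrm{Reg}^{\rm con}]\le2.63\,n\sqrt{KT\ln K}.\tag{2}$$

### C. Example

Take $K=2$, $D=1/2$ and episodes of even length $n$. The action $A^\star$ earns nothing. The other action always costs one, and earns one only in the second half of an episode.

Both constant schedules earn zero, and so does OCEA. The schedule that waits until the second half earns $T/2$. Thus OCEA has linear regret against schedules, even for $m=1$.

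## III. Decision Making With Guarantees Against All Schedules

Throughout, $\Lambda=\ln(4n\ln K)$, so $\Lambda\ge\max\{1,\ln(n+1)\}$. Define
$$\Psi(x)=n\min\bigl\{J,\ (x\ln K)^{1/3}J^{2/3},\ (nx)^{1/4}\sqrt{J\ln K}\bigr\}.$$

### A. State Feedback

Let $r_{j,k}(\sigma)$ and $c_{j,k}(\sigma)$ be the reward and cost in round $(j,k)$ when $\sigma$ is played *without* the budget rule. Put
$$F_{j,t}(\sigma)=\sum_{k\le t}r_{j,k}(\sigma),\qquad Z_{j,t}(\sigma)=\sum_{k\le t}c_{j,k}(\sigma).$$
A *test* is any function $f(\sigma)=\sum_{k=1}^nf_k(\sigma_{W_k})$ with all $f_k$ taking values in $[0,1]$. The tests of episode $j$ are $F_{j,t}$ and $Z_{j,t}$ for $t\in[n_j]$. Two schedules are *$s$-close* in an episode if
$$|\sqrt{f(\sigma)}-\sqrt{f(\sigma')}|\le2s$$
for all its tests.

The policy has three ingredients. The first executes a schedule so that small errors in its cost cause only a small loss of reward.

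**Lemma 1.** *Let $s^2\ge m\Lambda$. For each schedule $\sigma'$, there is a randomized policy for episode $j$, obeying the budget rule, whose expected reward is at least $R_j(\sigma)-36s\sqrt{n/D}$ for every $\sigma$ that is $s$-close to $\sigma'$ in that episode.*

The second approximates all schedules by a small family of *forecasters*. Before each episode, a forecaster outputs a distribution on $\mathcal A^n$, using only earlier episodes and a random seed.

**Lemma 2.** *Let $s^2\ge m$ and $d=nm\ln K/s^2$. Suppose that each of $J$ episodes has an arbitrary fixed set of at most $2n$ tests, revealed at its end. There is a family of at most $e^{4\Lambda d}$ forecasters, sharing one seed, with the following property. For each $\sigma$, one can select a forecaster in hindsight, depending on the seed, whose draws fail to be $s$-close to $\sigma$ in at most $d+3J/n$ episodes in expectation.*

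The third combines approximations at several scales. It charges an approximation only when it earns less than the target.

**Lemma 3.** *Let $\mathcal E_0,\dots,\mathcal E_L$ be finite sets of experts, with $|\mathcal E_0|=1$, whose rewards $g_j(e)\in[0,1]$ are revealed after episode $j$. Let $\eta_0,\dots,\eta_{L-1}\in(0,1/2]$. There is an online mixture of the experts whose total mean reward $\bar G$ satisfies, for all $y_1,\dots,y_J\in[0,1]$,*
$$\sum_jy_j-\bar G\le\Gamma_L+\sum_{\ell<L}\Bigl(2\eta_\ell\Gamma_\ell+\frac{\ln(1+|\mathcal E_{\ell+1}|)}{\eta_\ell}\Bigr),\tag{3}$$
*where $\Gamma_\ell=\min_{e\in\mathcal E_\ell}\sum_j(y_j-g_j(e))^+$.*

We now assemble the policy. Set
$$\mu=\min\{n,m\Lambda/D\},\qquad\kappa=\mu\ln K,\qquad\epsilon_*=\max\bigl\{(\kappa/J)^{1/3},\sqrt{\mu/n}\bigr\}.$$
Suppose that $\mu<n$ and $\kappa\le J$. Let $\epsilon_\ell=2^{-\ell}$, and let $\ell_*$ be the largest index with $\epsilon_{\ell_*}\ge\epsilon_*$. The levels are as follows.

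- The only expert in $\mathcal E_0$ always plays $A^\star$.
- For $1\le\ell\le\ell_*$, put $s_\ell=\epsilon_\ell\sqrt{Dn}$. An expert in $\mathcal E_\ell$ draws a schedule from a forecaster of Lemma 2 and executes it by Lemma 1, both at scale $s_\ell$.
- If $\epsilon_*=\sqrt{\mu/n}$, a final level $\mathcal E_{\ell_*+1}$ contains all schedules, executed under the budget rule alone.

Let $g_j(e)$ be the expected reward of expert $e$ in episode $j$, given the seeds, divided by $n$. State feedback makes it available at the end of the episode. The *chained policy* follows an expert drawn from the mixture of Lemma 3, with
$$\eta_\ell=\tfrac12\sqrt{\kappa/(J\epsilon_\ell^3)}\le\tfrac12 .$$

**Theorem 1.** *Under state feedback and memory $m$, there is a policy that satisfies (1) and, for every state sequence,*
$$\mathbb E[\mathrm{Reg}^{\rm sch}]\le\min\Bigl\{274\,\Psi(\mu),\ n\sqrt{T\ln K/2}\Bigr\}.\tag{4}$$

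*Proof:* See Appendix A, which also proves the three lemmas.

The second term in (4) is the standard exponential-weights bound, and it is always below (2). The first term is new when $\mu<n$. The next result shows that it has the right form.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let all episodes have length $n\ge2^{11}$, and let $J\ge2^7$, $1<Dn\le n/2$, $K\ge2$ and $m\in[n]$. There is a problem with finitely many states and memory $m$ on which every policy satisfying (1), even with state feedback, has*
$$\mathbb E[\mathrm{Reg}^{\rm sch}]\ge c_0\Psi(m)$$
*for some state sequence.*

*Proof:* See Appendix B.

Since $\Psi(\mu)\le(\Lambda/D)^{1/3}\Psi(m)$, the bounds agree up to $O(\Lambda^{1/3})$ for fixed $D$. For $m=n$, they agree up to a universal constant.

For $m=1$ and fixed $K,D$, the exponent of $J$ changes from $2/3$ to $1/2$ near $J=n^{3/2}$. Without a budget, running exponential weights separately at each position gives regret $n\sqrt{J\ln K/2}$. The hard constraint therefore costs a factor $\min\{J^{1/6},n^{1/4}\}$, up to logarithms.

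### B. Bandit Feedback

With bandit feedback, we reserve about $\sqrt J/2$ random episodes as probes. An auxiliary learner uses the probes to search for a good schedule. In all other episodes, a bandit algorithm chooses among the $K$ constant schedules and the auxiliary learner's current proposal.

**Theorem 3.** *Under bandit feedback, there is a policy that satisfies (1) and, for every state sequence,*
$$\mathbb E[\mathrm{Reg}^{\rm con}]\le2.1\,n\sqrt{KJ}.\tag{5}$$
*If the problem has memory $m$, the same policy, run with parameter $m$, also satisfies*
$$\mathbb E[\mathrm{Reg}^{\rm sch}]\le CnJ\omega,\qquad\omega=\min\Bigl\{\frac{K^{n/2}}{J^{1/4}},\ \Bigl(\frac\Lambda n\Bigr)^{1/4}+\Bigl(\frac{\Lambda^2}J\Bigr)^{1/12}\Bigr\},\tag{6}$$
*where $C$ depends only on $K,m,D$. With these three parameters fixed, $\omega\to0$ whenever $J/\Lambda^2\to\infty$.*

*Proof:* See Appendix C.

Because $2.1<2.63\sqrt{\ln2}$ and $J\le T$, bound (5) is always below (2), and it needs no restriction on the memory. A bound of this order alone follows from [3]. The new part is the simultaneous guarantee (6).

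## IV. Applications

### A. Risk-Averse Control

In the control application of [1], an action is the threshold of a prediction set, and the state is a disturbance. Suppose that the predictor uses past disturbances, and that risk and reward do not depend on past controls. Then $m=1$. When the risk and reward functions are known, Theorem 1 competes with the best position-dependent sequence of thresholds.

### B. Online Compression

In the compression application of [1], count every transmitted outage symbol as one unit of cost. This bounds the distortion from above. Both ends then observe the incurred rate and cost, so they can run the policy of Theorem 3 with shared randomness, provided that rates are bounded.

A predictor driven by common side information gives $m=1$. A predictor driven by reconstructed symbols may require $m=n$.

## V. Conclusion

Hard episodic budgets are compatible with competing against every action schedule. Under state feedback and a fixed budget level at most $1/2$, we determined the minimax regret up to a factor $O(\Lambda^{1/3})$. Our policies are not computationally efficient. The optimal dependence on $D$ and the optimal exponents under bandit feedback remain open.

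## Appendix A: Proof of Theorem 1

We use the following standard bound [4, Thm. 2.2 and its proof]. With $N$ experts and rewards in $[0,b_j]$ at step $j$, exponential weights with rate $\eta$ has expected regret at most
$$\frac{\ln N}\eta+\frac\eta8\sum_jb_j^2.\tag{7}$$

Let $\star$ denote the schedule that always plays $A^\star$, and put
$$G_{j,t}(\sigma)=F_{j,t}(\sigma)+\sum_{t<k\le n_j}r_{j,k}(\star).$$
Under the budget rule, $\sigma$ is followed for some number $t\ge0$ of rounds, and $A^\star$ is played afterwards. Fewer than $m$ windows straddle the change. Hence, for this $t$,
$$Z_{j,t}(\sigma)\le Dn_j,\qquad R_j(\sigma)\le G_{j,t}(\sigma)+m.\tag{8}$$

### A. Proof of Lemma 1

Drop the index $j$, and write $\nu=n_j$, $B=D\nu$ and $\delta=s/\sqrt B$. It suffices to lose at most $36\delta\nu=36s\sqrt{\nu/D}$. If $\delta\ge1/36$, playing $A^\star$ does this. Assume therefore that $\delta<1/36$, and note that $m\Lambda\le\delta^2B$.

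Let $\sigma$ be $s$-close to $\sigma'$, and take $t$ from (8). Closeness gives
$$Z_t(\sigma')\le(1+2\delta)^2B\le(1+5\delta)B$$
and $|F_t(\sigma)-F_t(\sigma')|\le4s\sqrt\nu\le4\delta\nu$. Since $m\le\delta\nu$,
$$G_t(\sigma')\ge R(\sigma)-5\delta\nu.\tag{9}$$

*Choosing when to stop.* In round $k$, the policy either *follows*, proposing $\sigma'_k$, or *rests*, proposing $A^\star$. For $i=0,\dots,\nu$, adviser $i$ recommends following exactly when
$$k\le i\quad\text{and}\quad Z_{k-1}(\sigma')\le(1+5\delta)B.$$
Its score $v_k(i)$ is $r_k(\sigma')$ when it recommends following, and $r_k(\star)$ otherwise. Adviser $t$ has total score $G_t(\sigma')$.

Let $\eta=\Lambda/(\delta\nu)$ and $w_k(i)=\exp(-\eta\sum_{k'<k}(1-v_{k'}(i)))$. As in [17], start from a uniformly drawn adviser. After round $k$, keep the current adviser $i$ with probability $w_{k+1}(i)/w_k(i)$. Otherwise, redraw it proportionally to $w_{k+1}$.

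By induction, the adviser in round $k$ has law proportional to $w_k$. By (7), the expected total score is at least
$$G_t(\sigma')-\delta\nu-\Lambda/(8\delta)\ge G_t(\sigma')-2\delta\nu.\tag{10}$$
Each redraw has conditional probability at most $\eta$. The number $S$ of redraws thus satisfies $\mathbb E[e^S]\le e^{(e-1)\eta\nu}$. By Markov's inequality, the event $\Omega=\{S\le e\Lambda/\delta\}$ fails with probability at most $e^{-\Lambda/\delta}\le\delta$.

*Saving budget.* Draw $U$ uniformly from $[0,B/2]$. Round $k$ is *paused* if $Z_{k-1}(\sigma')\in[U,U+11\delta B)$. Paused rounds form an interval, and each round is paused with probability at most $22\delta$. The policy rests in paused rounds and otherwise obeys its current adviser. All these decisions are causal.

The policy changes between following and resting at most $2S+3$ times. Call a round *mixed* if its window contains both modes. On $\Omega$, the number of mixed rounds is at most
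$$m(2S+3)\le2e\delta B+3m\le6\delta B-2,\tag{11}$$
where we used $3m+2\le5\delta^2B$.

*The budget rule changes nothing on $\Omega$.* Consider the proposed sequence played without the rule. Resting costs zero, and an unmixed round $k$ in which the policy follows costs $c_k(\sigma')$.

Let $k$ be a round in which the policy follows. There are two cases.

- If $Z_{k-1}(\sigma')<U$, then $Z_{k-1}(\sigma')<B/2$.
- Otherwise, $U+11\delta B\le Z_{k-1}(\sigma')\le(1+5\delta)B$. Since costs are at most one, the paused rounds contribute at least $11\delta B-1$ to $Z_{k-1}(\sigma')$.

In both cases, the unpaused rounds contribute at most $(1-6\delta)B+1$ to $Z_{k-1}(\sigma')$. Adding (11), the actual cost before round $k$ is at most $B-1$. So the rule does not intervene.

On $\Omega$, the actual reward therefore equals the score in every round that is neither paused nor mixed. The total expected loss comes from (9), (10), paused rounds, mixed rounds and the failure of $\Omega$. It is at most $(5+2+22+6+1)\delta\nu=36\delta\nu$. ∎

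### B. Proof of Lemma 2

A *center* is a tuple $p=(p_1,\dots,p_n)$, where $p_k$ is a distribution of full support on $\mathcal A^{W_k}$. Overlapping windows need not be consistent. For a test $f$, put $f(p)=\sum_k\mathbb E_{p_k}[f_k]$. A schedule $\sigma$ is *far* from $p$ on $f$ if $|\sqrt{f(\sigma)}-\sqrt{f(p)}|>s$.

*Corrections.* Suppose that $\sigma$ is far from $p$ on $f$. Put $a=\sqrt{f(p)}$, and let $b=a\pm s$, with the sign of $f(\sigma)-f(p)$. Both numbers are positive. For the plus sign this follows from full support, and for the minus sign from $b>\sqrt{f(\sigma)}$.

A *correction* replaces each $p_k$ by the distribution proportional to $p_ke^{\theta f_k}$, where $\theta=2\ln(b/a)$. It is determined by $p$, $f$ and the sign.

The potential $\Phi=-\sum_k\ln p_k(\sigma_{W_k})$ is nonnegative, and it is at most $nm\ln K$ at the uniform center. We have $\theta f(\sigma)\ge\theta b^2$ and $\ln\mathbb E_{p_k}[e^{\theta f_k}]\le(e^\theta-1)\mathbb E_{p_k}[f_k]$. Hence a correction lowers $\Phi$ by at least
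$$2b^2\ln(b/a)-b^2+a^2\ge2b(b-a)-b^2+a^2=s^2 .$$
Starting from the uniform center, at most $d$ corrections toward a fixed $\sigma$ are therefore possible.

*Sampling near a center.* Let $N=\lceil n^3\ln K\rceil$. Given $p$, start with the set of all schedules. While some test, whether or not it belongs to an episode, makes more than a fraction $1/n^2$ of the remaining schedules far from $p$, record that test and delete those schedules. Fix one such run for each $p$.

Since $K^ne^{-N/n^2}\le1$, at most $N$ tests are recorded. There are two outcomes.

1. Some schedules remain. Under their uniform distribution $P_p$, the probability of being far on any given test is at most $1/n^2$. We call $p$ *usable*.
2. None remain. Then every schedule is far from $p$ on one of the recorded tests.

*A process that knows $\sigma$.* Split the episodes into at most $N$ consecutive batches of length at most $\lceil J/N\rceil$. The seed marks one uniformly random episode in each batch, independently across batches. Starting from the uniform center, process each batch as follows.

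- Before the batch, while the center is not usable, correct it toward $\sigma$ on a recorded test on which $\sigma$ is far.
- During the batch, output $P_p$.
- After the batch, if $\sigma$ is far from $p$ on a test of the marked episode, make one correction on such a test.

The process makes at most $d$ corrections. Call an episode *bad* if $\sigma$ is far from the current center on one of its tests. The center used in a batch depends only on earlier marks. So the expected number of bad episodes in a batch is at most $\lceil J/N\rceil$ times the probability of a correction after it.

Since $d\le n\ln K$, the expected total number of bad episodes is at most
$$\lceil J/N\rceil d\le d+J/n^2 .$$
In any other episode, a union bound shows that a draw from $P_p$ is $s$-close to $\sigma$ except with probability $2/n$. This gives the bound $d+3J/n$.

*Removing the knowledge of $\sigma$.* Each correction is described by a sign together with either the index of a recorded test, or a batch and the index of a test in its marked episode. There are at most $2N+4nN\le6nN$ such instructions.

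Create one forecaster for every word of at most $d$ instructions. It consumes its next instruction when its center is not usable before a batch, or when that instruction names the batch just completed. If a required instruction is missing or invalid, it outputs $\star$ from then on.

These forecasters are causal. For every $\sigma$ and every seed, one of them reproduces the process above. Their number is at most $(7nN)^d\le e^{4\Lambda d}$, because $7nN\le18n^4\ln K\le(4n\ln K)^4$. ∎

### C. Proof of Lemma 3

We use induction on $L$. For $L=0$, follow the only expert. For $L\ge1$, write $\mathcal E_0=\{e_0\}$ and $\eta=\eta_0$, and define
$$\psi_j(x)=x-2\eta\,(x-g_j(e_0))^+ .$$
This map sends $[0,1]$ into itself and is concave, nondecreasing and 1-Lipschitz.

For each $e\in\mathcal E_1$, run the inductively defined mixture for $\{e\},\mathcal E_2,\dots,\mathcal E_L$ on the transformed rewards $\psi_j\circ g_j$. Call this mixture *option $e$*. Add one further option that always follows $e_0$.

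Let $x_j(o)$ be the mean of the original reward $g_j$ under option $o$, and put $\Delta_j(o)=x_j(o)-g_j(e_0)$. In episode $j$, mix the options with weights $\prod_{i<j}(1+\eta\Delta_i(o))$.

Put $A=\bar G-\sum_jg_j(e_0)$ and $\zeta=\ln(1+|\mathcal E_1|)/\eta$. The final sum of the weights is at most $e^{\eta(A+\zeta)}$. The added option keeps weight one, so $A+\zeta\ge0$.

Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ and $\Delta_j^2\le|\Delta_j|$, every option $e$ also gives
$$A+\zeta\ge(1-\eta)\sum_j\Delta_j(e)^+-(1+\eta)\sum_j\Delta_j(e)^-,$$
where $x^-=\max\{-x,0\}$. As $A+\zeta\ge0$, the inequality remains true when its right side is divided by $1+\eta$. Since $(1-\eta)/(1+\eta)\ge1-2\eta$, we obtain
$$\bar G\ge\sum_j\psi_j(x_j(e))-\zeta .$$

By Jensen's inequality, the sum on the right is at least the total mean transformed reward of option $e$. Choose $e$ attaining $\Gamma_1$, and apply the induction hypothesis with targets $\psi_j(y_j)$. The transformation increases no $\Gamma_\ell$, because $(\psi_j(y)-\psi_j(x))^+\le(y-x)^+$. Finally, $\sum_j\psi_j(y_j)=\sum_jy_j-2\eta\Gamma_0$, which gives (3). ∎

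### D. Completing the Proof

By (7), exponential weights over all schedules has regret at most
$$\Bigl(\tfrac12n\ln K\sum_jn_j^2\Bigr)^{1/2}\le n\sqrt{T\ln K/2}.$$
The learner can choose in advance the policy with the smaller guarantee. It remains to achieve $274\Psi(\mu)$.

If $\mu=n$, the middle term of $\Psi$ is a weighted geometric mean of the other two. Then $\Psi(n)=n\min\{J,\sqrt{nJ\ln K}\}$, and exponential weights suffices. If $\kappa>J$, then $\Psi(\mu)=nJ$ and the claim is trivial.

Otherwise, use the chained policy. Fix $\sigma$ and take $y_j=R_j(\sigma)/n$. For $1\le\ell\le\ell_*$, we have $s_\ell^2\ge D\mu=m\Lambda$. The parameter of Lemma 2 satisfies $\Lambda d_\ell=\kappa/\epsilon_\ell^2\le J\epsilon_\ell$. Lemmas 1 and 2 therefore give
$$\mathbb E[\Gamma_\ell]\le36J\epsilon_\ell+d_\ell+3J/n\le40J\epsilon_\ell .$$
The final bound also holds for $\ell=0$.

For every level that has a successor,
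$$\ln(1+|\mathcal E_{\ell+1}|)\le20\kappa/\epsilon_\ell^2 .$$
For a level of forecasters, this follows from $\ln|\mathcal E_{\ell+1}|\le16\kappa/\epsilon_\ell^2$. For the level of all schedules, it follows from $\ln(1+K^n)\le2\kappa/\epsilon_*^2$ and $\epsilon_{\ell_*}<2\epsilon_*$.

Apply (3) conditionally on the seeds, and take expectations. Its $\ell$th summand is at most $80\sqrt{\kappa J/\epsilon_\ell}$. If the level of all schedules is present, then $\Gamma_L=0$. If it is absent, then $L=\ell_*$ and $\kappa=J\epsilon_*^3$, so
$$\mathbb E[\Gamma_L]\le80J\epsilon_*=80\sqrt{\kappa J/\epsilon_*}.$$
In either case, the regret is at most
$$80\,n\sqrt{\kappa J/\epsilon_*}\sum_{i\ge0}2^{-i/2}\le274\,n\sqrt{\kappa J/\epsilon_*}=274\,\Psi(\mu).\qquad∎$$

## Appendix B: Proof of Theorem 2

We build a problem in which spending budget and saving it for a rare bonus have equal expected value. A schedule chosen in hindsight saves more in those types of episode where bonuses happened to be frequent. The next lemma, a partial-coloring argument in the style of [18], provides enough saving patterns.

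**Lemma 4.** *Let $\mathsf H$ be an $M\times M$ Hadamard matrix, and let*
$$\mathcal U=\{u\in\{-1,0,1\}^M:\|\mathsf Hu\|_\infty\le16\sqrt M\}.$$
*If $y$ is uniform on $\{\pm1\}^M$, then $\mathbb E\max_{u\in\mathcal U}\langle y,\mathsf Hu\rangle\ge M^{3/2}/7$.*

*Proof:* Classify $x\in\{\pm1\}^M$ by rounding $\mathsf Hx/(32\sqrt M)$ to a nearest integer vector $z$. Rounding at most doubles each absolute value, and $\|\mathsf Hx\|_2=M$. Hence $\|z\|_2^2\le M/256$, and the number of classes is at most
$$e^{5M/256}\Bigl(\sum_{k\in\mathbb Z}e^{-5k^2}\Bigr)^M\le e^{M/30}.$$
Fix one representative per class, and let $\bar x$ represent the class of $x$. Then $(x-\bar x)/2\in\mathcal U$.

Take $x=\operatorname{sign}(\mathsf H^\top y)$, with $\operatorname{sign}(0)=1$. Hölder's inequality in the form
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\tag{12}$$
gives $\mathbb E\langle y,\mathsf Hx\rangle\ge M^{3/2}/\sqrt3$. The sub-Gaussian maximal inequality over the representatives gives $\mathbb E\langle y,\mathsf H\bar x\rangle\le M\sqrt{2M/30}$. Finally, $(3^{-1/2}-15^{-1/2})/2>1/7$. ∎

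*Parameters.* Put
$$w=\lfloor n/4\rfloor,\qquad h=\min\bigl\{\max\{1,\lfloor m/2\rfloor\},\lfloor w/512\rfloor\bigr\},\qquad b=\min\bigl\{h\lfloor\log_2K\rfloor,\lfloor J/128\rfloor\bigr\}.$$
Then $h$ is within universal constant factors of $m$. Let $M$ be the largest power of four with
$$M\le\min\{w/(8h),(4J/b)^{2/3}\}.$$
The assumptions give $M\ge64$. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $M$, and set
$$q=\Bigl\lfloor\frac w{8hM}\Bigr\rfloor,\qquad g=hq,\qquad\rho=\frac4{\sqrt M},\qquad J'=\Bigl\lfloor\frac J{bM}\Bigr\rfloor .$$
We have $w/(16M)\le g\le w/(8M)$. Also, $1/\rho\ge2$ is an integer and $J'\ge1/\rho$. Finally, let
$$Q=\lceil n/2\rceil+g(M+16\sqrt M),\qquad\lambda=\frac{Dn-1}{Q-\rho}\in(0,1].$$

*The problem.* Assign to each action a binary string of length $\lfloor\log_2K\rfloor$, using every string and giving $A^\star$ the zero string. Call the actions other than $A^\star$ *active*.

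Each type $(i,t)\in[b]\times[M]$ occurs in $J'$ episodes. Leftover episodes have no rewards or costs. An episode of type $(i,t)$ has three phases.

1. In the first $\lceil n/2\rceil$ rounds, an active action earns one and costs $\lambda$.
2. The next $w$ rounds contain $4qM$ disjoint segments of length $2h$, with $2q$ segments carrying each label $(k,\xi)\in[M]\times\{\pm1\}$. The first $h$ actions of a segment spell a binary string. The segment is *open* if bit $i$ of that string is one and $\xi=\mathsf H_{tk}$. In the last $h$ rounds of an open segment, an active action earns one and costs $\lambda$. When $m=1$, this payment is made in the segment's first round instead.
3. With probability $\rho$, independently across episodes, the next $w$ rounds are a *bonus*. In them, an active action earns one and costs $\rho\lambda$. The states disclose the bonus only in this phase.

All other rewards and costs are zero. The problem has memory $m$, and $A^\star$ costs zero.

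We add one state, absent from the sequences above, in which every active action costs one. Since (1) must also hold if this state appears next, every admissible policy obeys the budget rule almost surely. That is, it can play an active action only while its accumulated cost is at most $\lambda(Q-\rho)$.

*The learner.* Let $z$ be its reward in the first two phases of an episode. Then $z$ is an integer, $z\le Q$, and the cost so far is $\lambda z$. A bonus yields at most $(Q-z)/\rho$, and its occurrence is independent of $z$. The learner's expected reward is therefore at most $Q$ in every episode that has a type.

*The comparator.* Choose any $u^1,\dots,u^b\in\mathcal U$. Consider a schedule that sets bit $i$ to one in exactly $q(1-\xi u^i_k)$ of the segments labeled $(k,\xi)$, and is active outside the spelling rounds. In type $(i,t)$, its reward $z$ in the first two phases satisfies
$$Q-z=g\bigl(16\sqrt M+(\mathsf Hu^i)_t\bigr)\in[0,\rho w].$$
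Because $z\le Q$, the budget rule blocks none of these payments. Because $Q-z\le\rho w$, a bonus yields exactly $(Q-z)/\rho$. With $\beta_j$ the bonus indicator, the reward in episode $j$ is
$$Q+(Q-z)(\beta_j/\rho-1).$$

Let $Y^i_t$ be the sum of $\beta_j/\rho-1$ over episodes of type $(i,t)$. These variables are independent, identically distributed and centered. Optimizing each $u^i$ in hindsight shows that the expected regret is at least
$$gb\,\mathbb E\|Y\|_*,\qquad\text{where }Y=Y^1\text{ and }\|v\|_*=\max_{u\in\mathcal U}\langle v,\mathsf Hu\rangle .$$

The function $\|\cdot\|_*$ is a seminorm. If $Y'$ is an independent copy of $Y$, the coordinates of $Y-Y'$ are independent and symmetric. Jensen's inequality and Lemma 4 give
$$2\,\mathbb E\|Y\|_*\ge\mathbb E\|Y-Y'\|_*\ge\mathbb E|Y_1-Y_1'|\;\mathbb E\|y\|_*\ge\mathbb E|Y_1|\,M^{3/2}/7 .$$
The centered binomial variable $\rho Y_1$ has variance $v=J'\rho(1-\rho)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. By (12), $\mathbb E|Y_1|\ge\sqrt{J'/(10\rho)}$.

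Using $J'\ge J/(2bM)$, the expected regret is at least a universal constant times $n\sqrt{bJ}\,M^{1/4}$. By the choice of $M$, it is at least a universal constant times
$$n\sqrt{bJ}\,\min\{(n/h)^{1/4},(J/b)^{1/6}\}.$$
If $b=h\lfloor\log_2K\rfloor$, this is at least a constant times $\Psi(m)$. If $b=\lfloor J/128\rfloor$, it is at least a constant times $nJ\ge\Psi(m)$. Some fixed state sequence attains at least the average regret. ∎

## Appendix C: Proof of Theorem 3

Here $C$ denotes constants depending only on $K,m,D$. We use two published bounds, both for rewards in $[0,1]$.

- The minimax expected regret of the $N$-armed bandit over $\tau$ steps, against a fixed reward table, is at most $\sqrt{2N\tau}$ [3].
- With two arms and $N$ experts, EXP4 earns in expectation at least the expected total of any fixed expert minus $2\sqrt{\tau\ln N}$. Rewards may depend on earlier choices, with the expert evaluated along the learner's history [20, Thm. 4.2].

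*Reduction to probes.* Let $I=\lfloor\sqrt J/2\rfloor$. If $I=0$, a $K$-armed bandit algorithm gives (5), and (6) is trivial. Otherwise, form $I$ consecutive groups of $\lfloor J/I\rfloor$ episodes, leaving fewer than $I$ over. Independently in each group, choose a uniformly random episode as a probe.

The auxiliary learner controls the probes and sees nothing else. Before group $i$, it proposes an episode policy $\pi_i$. For leftover episodes it proposes $\star$. Outside the probes, run a bandit algorithm whose $K+1$ arms are the constant schedules and the current proposal.

Condition on the probes and on all auxiliary randomness, including that used to execute proposals. The arm rewards then form a fixed table. The regret against any arm, counted over all episodes, is at most
$$nI+n\sqrt{2(K+1)J}<2.1\,n\sqrt{KJ}.$$
This proves (5), whatever the memory is.

The position of probe $i$ is uniform in its group and independent of $\pi_i$. So the proposals' expected regret over the groups is $\lfloor J/I\rfloor$ times their expected regret on the probe episodes. Condition on the probe positions and relabel these episodes $1,\dots,I$. Since $\omega\ge J^{-1/4}$, it suffices to show, for each $\sigma$, that
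$$\mathbb E\sum_{i=1}^I\bigl(R_i(\sigma)-v_i(\pi_i)\bigr)\le CnI\omega,\tag{13}$$
where $v_i(\pi)$ is the mean reward that $\pi$ would earn in episode $i$.

If the first term of $\omega$ is the smaller one, run a $K^n$-armed bandit algorithm on the probes, and propose the schedule it will play next. Its regret $n\sqrt{2K^nI}$ gives (13).

Otherwise, put $\epsilon=(m\Lambda/n)^{1/4}+(\Lambda/I)^{1/6}\le C\omega$. We may assume $\epsilon\le1$, since (13) is trivial otherwise. Note that $\epsilon^4n\ge m\Lambda$ and $\epsilon^6I\ge\Lambda$. Define
$$V_i(\sigma)=\max_{0\le t\le n_i}\Bigl\{G_{i,t}(\sigma)-\frac{(Z_{i,t}(\sigma)-Dn_i)^+}\epsilon\Bigr\}.$$
By (8), $V_i(\sigma)\ge R_i(\sigma)-m$. Comparison with $t=0$ shows that a maximizing $t$ satisfies $Z_{i,t}(\sigma)\le Dn_i+\epsilon n$.

*Step 1: earning $V_i(\sigma)-C\epsilon n$ with bandit feedback.* Put $\theta=(2m+3)\epsilon n/(Dn_i)$. If $\theta\ge1$, then $V_i(\sigma)\le n_i\le C\epsilon n$, and playing $A^\star$ suffices.

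Otherwise, split the episode into at most $2\epsilon n$ segments of length $h=\lceil1/\epsilon\rceil$, the last possibly shorter. Pause each segment independently with probability $\theta$. In each segment, EXP4 chooses between following $\sigma$ and resting. In a paused segment, both choices result in $A^\star$. Expert $a$ recommends following in exactly the first $a$ segments.

The reward of a choice is what it would produce given the actual past, the pause and the budget rule. It lies in $[0,h]$, so the regret of EXP4 is at most $2h\sqrt{2\epsilon n\Lambda}\le C\epsilon n$.

Take $a=\lfloor t/h\rfloor$ for a maximizing $t$. Let $Z'$ be the sum of $c_{i,k}(\sigma)$ over the unpaused segments among the first $a$. Then
$$\mathbb EZ'\le Dn_i-(2m+2)\epsilon n,\qquad\operatorname{Var}Z'\le hn .$$
By Chebyshev's inequality, $Z'\le Dn_i-(2m+1)\epsilon n$ except with probability at most $2/(\epsilon^3n)\le2\epsilon$.

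Only the first $m-1$ rounds of a segment depend on actions in earlier segments. On the event above, the cost in the first $a$ segments is therefore at most $Z'+2m\epsilon n\le Dn_i-1$, whatever the choices are. So the budget rule is inactive there. Expert $a$ thus has expected total at least
$$G_{i,t}(\sigma)-h-2m\epsilon n-\theta n_i-2\epsilon n\ge V_i(\sigma)-C\epsilon n .$$

*Step 2: estimating $V_i$.* In a probe, propose independent actions. Each is uniform on $\mathcal A$ with probability $D/2$, and is $A^\star$ otherwise. Every window pattern then has probability at least $\alpha=(D/(2K))^m$.

If the proposals on $W_k$ equal $\sigma_{W_k}$, let $\hat r_{i,k}(\sigma)$ be the observed reward divided by the probability of that pattern. Otherwise, let it be zero. Define $\hat c_{i,k}$ in the same way. Substituting these estimates in $V_i$, including in the terms involving $\star$, gives $\hat V_i(\sigma)\in[0,n/\alpha]$.

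Fix $\sigma$. Without the budget rule, the estimates are unbiased, bounded by $1/\alpha$, and independent within each residue class of $k$ modulo $m$. Doob's inequality, applied to each class, bounds the expected largest error of their prefix sums by $C\sqrt n$.

The rule changes an action only if more than $Dn_i$ proposals differ from $A^\star$. By Chebyshev's inequality, this has probability at most $2/(Dn_i)$. It changes a prefix sum by at most $n_i/\alpha$. Hence
$$\mathbb E|\hat V_i(\sigma)-V_i(\sigma)|\le C\sqrt n/\epsilon\le C\epsilon n.\tag{14}$$

*Step 3: learning.* The prefix sums of $\alpha\hat r_{i,k}$ and $\alpha\hat c_{i,k}$ are tests. The probe actions do not depend on earlier observations, so we may condition on all probe data. Apply Lemma 2 to these tests with $s=\epsilon^2\sqrt n$ and $d=m\ln K/\epsilon^4$.

Two $s$-close schedules differ by at most $4\epsilon^2n$ on each test, and therefore by at most $C\epsilon n$ in $\hat V_i$. Run exponential weights over the forecasters, scoring each by the mean of $\hat V_i$ under its distribution. Let $\sigma^i$ be drawn from the resulting mixture before probe $i$. By Lemma 2 and (7),
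$$\mathbb E\sum_i\bigl(\hat V_i(\sigma)-\hat V_i(\sigma^i)\bigr)\le Cn\bigl(\epsilon I+d+I/n+\sqrt{I\Lambda d}\bigr)\le Cn\epsilon I .$$

The schedule $\sigma^i$ is independent of the actions in probe $i$. Thus (14) lets us replace $\hat V_i$ by $V_i$ in both terms, at a further cost $Cn\epsilon I$. Let $\pi_i$ execute $\sigma^i$ as in Step 1. This proves (13), and hence (6).

Finally, suppose that $J/\Lambda^2\to\infty$. When $K^n\le J^{1/4}$, the first term of $\omega$ is at most $J^{-1/8}$. Otherwise $n>\frac14\log_KJ$, and the second term tends to zero. ∎
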